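\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\Vud}{V_{\mathrm{ud}}}
\newcommand{\Vb}{\bar V_{\mathrm{ud}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Minimal Equilibrium Sets of Static Distributed Controllers Over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
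\maketitle

\begin{abstract}
Watanabe, Sakurama, and Ahn asked for a static distributed controller on a directed network whose equilibrium set contains a given target, is globally attractive, and is smaller than that of the gradient flow. They proposed one for a restricted class of graphs. We first show that its global convergence claim fails, because a controller that never increases the objective function cannot remove a nondegenerate critical point. We then determine what can be achieved. For single integrators in dimension $d\ge3$ on an arbitrary directed graph, a finite set is the globally attractive equilibrium set of a static distributed controller if and only if every locally consistent configuration of a group that observes no outsider extends to a point of the set. In that case a locally Lipschitz controller makes every trajectory converge exponentially. The same holds in every dimension for strongly connected graphs and for acyclic graphs. In these cases we obtain all minimal solutions for finite targets. For possibly infinite targets that confine each agent to a thin set, such as an analytic hypersurface, we solve the problem on every directed graph and in every dimension, with the least possible equilibrium set if the graph is strongly connected. For strongly connected graphs and two classes of translation-invariant targets, relative positions suffice. The controllers need a common frame or orientation, and the guarantee is attractiveness rather than Lyapunov stability.
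\end{abstract}

\section{Introduction}

A distributed controller has to bring a whole team to a target although each agent sees only a few others. Its quality is limited by its undesired equilibria, the configurations at which everybody stops before the task is done. It is therefore natural to ask how few of them a given network permits.

On undirected networks, the standard design is the gradient-flow method \cite{SS}. Sakurama, Azuma, and Sugie \cite{SAS} showed that clique-based objective functions have the best zero sets among those with distributed gradients, and they applied such functions to the choice among several formation patterns \cite{SAS12}. Other critical points, however, remain equilibria. On directed networks, most results concern particular tasks. For distance-based formations, Belabbas \cite{Bel} studied obstructions to global stabilization, and recent work \cite{TZS,TZDS} gives criteria for local exponential stability under arbitrary orientations. Lie bracket methods \cite{MGE} treat distributed optimization on directed graphs, but they use oscillating, time-varying inputs.

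The closest work is that of Watanabe, Sakurama, and Ahn \cite{WSA}, who consider general tasks and static feedback. They assume that no node is both a tail and a head of unidirectional edges, and they add to the gradient flow a discontinuous term that uses those edges without increasing the objective function. Their main result (Lemma~1 and Theorem~2 there) states that an explicit subset of the critical set is then globally attractive. They leave the general convergence rate open.

This paper gives up the monotonicity of the objective function and keeps the class of controllers: time-invariant feedback with no memory, clock, or communication. The contributions are as follows.
(i) We show that monotonicity prevents the removal of any nondegenerate critical point. This gives a counterexample to Lemma~1 of \cite{WSA} (Proposition~\ref{p:mono} and Example~\ref{e:counter}).
(ii) We characterize the finite sets that can be globally attractive equilibrium sets, on every directed graph if $d\ge3$, and in every dimension for a class that includes strongly connected and acyclic graphs. Each such set is realized by a locally Lipschitz controller with exponential convergence (Theorem~\ref{t:char}). For finite targets, this determines the minimal solutions of the problem of \cite{WSA} in the same cases (Theorem~\ref{t:min}).
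(iii) Under a thinness assumption on the target, which may be infinite, we solve that problem on every directed graph and in every dimension. On strongly connected graphs, the resulting equilibrium set is the least possible and lies inside the set claimed in \cite{WSA} (Theorem~\ref{t:thin}).
(iv) On strongly connected graphs with $d\ge2$, we attain the least set with relative positions alone, for translation-invariant targets that are horizontal or consist of finitely many shapes (Theorem~\ref{t:rel}).

Several ingredients come from elsewhere. Our necessary condition is akin to persistence and structural persistence of formations \cite{HADB,YHFAB}. Local checking followed by a network-wide repair is a standard idea in self-stabilization \cite{APVD,DGS}, where processors have registers. Signalling through the plant or through movement appears in \cite{KHY,DDPS}. The proofs adapt asynchronous contraction \cite{BT}, the ratio encoding of push-sum \cite{KDG}, and dynamic average consensus \cite{SOM}. The new difficulty is that an agent's position is its only memory and its only signal. The signals must vanish at the target, and a continuous interpolation between them must not create any equilibrium.

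Section~\ref{s:pre} fixes the notation. Section~\ref{s:prob} states the problem and two obstructions. Section~\ref{s:main} presents the controllers and the main theorems, Section~\ref{s:rel} treats relative measurements, and Section~\ref{s:conc} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Notations and Definitions}
Let $\CN=\{1,\dots,n\}$. For $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and $\CS\subset\CN$, write $X_\CS=[x_j]_{j\in\CS}$. For a set $\Omega\subset\R^{d\times n}$, let $P_\CS\Omega$ be the closure of $\{X_\CS:X\in\Omega\}$. The closure is redundant if $\Omega$ is compact. Vectors carry the Euclidean norm. Distances between configurations are measured by $\|X\|_\infty=\max_j\|x_j\|$.

For $r\ge0$, let $\sat_r(v)$ be the projection of $v$ onto the closed ball of radius $r$ about the origin. This map is Lipschitz in $(r,v)$. We have $\sat_r(v)=\alpha v$ with $\alpha=\min\{1,r/\|v\|\}$, where $\alpha=1$ if $v=0$.

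\subsection{Graph Theory}
Let $G=(\CN,\CE)$ be a directed graph, where $(i,j)\in\CE$ means that $i$ observes $j$. Put $\CN_i=\{j:(i,j)\in\CE\}$ and $\Nb_i=\CN_i\cup\{i\}$. As in \cite{WSA}, $G_{\rm ud}$ keeps only the bidirectional edges of $G$, and $\bar G_{\rm ud}$ makes all edges bidirectional.

A set $\CS\subset\CN$ is \emph{self-contained} if $\CN_i\subset\CS$ for all $i\in\CS$. Number the strong components $\CC_1,\dots,\CC_m$ of $G$ so that each $\CS_k=\CC_1\cup\dots\cup\CC_k$ is self-contained, and let $\CS_0=\emptyset$. For $i\in\CC_k$, put
\[
\CI_i=\Nb_i\cap\CC_k,\qquad \CO_i=\CN_i\setminus\CC_k\subset\CS_{k-1}.
\]

A \emph{specification} is a family $\CA=(A_i)_{i\in\CN}$ of nonempty closed sets $A_i\subset\R^{d\times|\Nb_i|}$, whose elements we call patterns. It is \emph{finite} if every $A_i$ is finite. For self-contained $\CS$, let
\[
\CA[\CS]=\{X_\CS: X_{\Nb_i}\in A_i\ \text{ for all } i\in\CS\}.
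\]
The set $\CA[\emptyset]$ consists of the empty configuration. We call $\CA$ \emph{extendable} if, for each $k$, every element of $\CA[\CS_{k-1}]$ is the restriction of an element of $\CA[\CS_k]$. A nonempty set $\Omega$ induces the specification $\CA_\Omega=(P_{\Nb_i}\Omega)_{i\in\CN}$. Thus $\CA_\Omega[\CS]$ consists of the configurations of $\CS$ that look like points of $\Omega$ to each member of $\CS$.

\section{Problem Setting}\label{s:prob}

\subsection{Target System}
We consider
\begin{equation}\label{sys}
\dot x_i=f_i(X),\qquad x_i\in\R^d,\quad i\in\CN,
\end{equation}
with $f=[f_1,\dots,f_n]$ locally bounded. The controller is \emph{distributed} if each $f_i$ depends only on $X_{\Nb_i}$. Its \emph{equilibrium set} is $f^{-1}(0)$. A set is \emph{globally attractive} if every maximal solution exists for all $t\ge0$ and its distance from the set tends to zero.

All controllers constructed below are locally Lipschitz. For comparison we also admit discontinuous controllers. Their solutions are taken in the sense of Krasovskii, that is, $\dot X\in\bigcap_{\epsilon>0}\overline{\rm co}\,f(B_\epsilon(X))$, where $B_\epsilon(X)$ is the ball of radius $\epsilon$ about $X$. These include the Filippov solutions \cite{Fil} used in \cite{WSA}, for which null sets are first discarded from the balls.

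\subsection{Control Objective}
Let $\CT\ne\emptyset$ be a closed target set. Let $\Vud$ be a $C^1$ function such that $\CT\subset\nabla\Vud^{-1}(0)$ and each $\nabla_i\Vud=\partial\Vud/\partial x_i$ depends only on $x_i$ and the neighbors of $i$ in $G_{\rm ud}$. The following is the problem of \cite{WSA} without its restriction on $G$.

\emph{Problem 1:} Find a distributed controller whose equilibrium set $\Omega$ is globally attractive and satisfies
\begin{equation}\label{incl}
\CT\subset\Omega\subset\nabla\Vud^{-1}(0).
\end{equation}

The gradient flow has $\Omega=\nabla\Vud^{-1}(0)$, so the aim is to make $\Omega$ small. In \cite{WSA}, a second function $\Vb$ is chosen with the same properties relative to $\bar G_{\rm ud}$, and both functions are assumed nonnegative and radially unbounded. The set claimed there to be globally attractive is
\begin{equation}\label{om0}
\Omega_0=\{X:\nabla\Vud(X)=0,\ \nabla_i\Vb(X)=0\ \ \forall i\in\mathcal V_{\rm t}\},
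\end{equation}
where $\mathcal V_{\rm t}$ is the set of tails of unidirectional edges.

A natural benchmark is the \emph{neighborhood hull}
\[
\CT_G=\CA_\CT[\CN].
\]
If a distributed controller vanishes on $\CT$, then it vanishes on $\CT_G$, provided that $\CT$ is compact or the controller is continuous. Indeed, no agent can distinguish a point of $\CT_G$ from the target. For the same reason, $\CT_G\subset\nabla\Vud^{-1}(0)$. Under the graph assumption of \cite{WSA}, a tail has the same neighbors in $G$ and $\bar G_{\rm ud}$, so also $\CT_G\subset\Omega_0$.

\subsection{Two Obstructions}
The controller of \cite{WSA} satisfies $\langle\nabla\Vud,f\rangle\le0$ by construction. This property is very restrictive.

\begin{prop}\label{p:mono}
Let $V$ be $C^1$, and let $f$ be measurable and locally bounded with $\langle\nabla V,f\rangle\le0$. Let $X_0$ be a critical point near which $V$ is $C^2$ with nonsingular Hessian. Then $X(t)\equiv X_0$ is a Filippov solution of \eqref{sys}.
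\end{prop}
\begin{proof}
Otherwise, $0\notin\overline{\rm co}\,f(B\setminus Z)$ for some open ball $B$ about $X_0$ and some null set $Z$. By separation, there is $p_0$ with $\langle p_0,f\rangle\ge1$ on $B\setminus Z$. Since $f$ is bounded on $B$, we have $\langle p,f\rangle>0$ on $B\setminus Z$ for all $p$ in an open cone containing $p_0$. By the inverse function theorem, $\nabla V(B)$ contains a neighborhood of $0$. Hence the points of $B$ at which $\nabla V$ lies in the cone form a nonempty open set. This set meets $B\setminus Z$, contradicting $\langle\nabla V,f\rangle\le0$.
\end{proof}

\begin{exam}\label{e:counter}
Let $d=1$ and $n=3$, with bidirectional edges $\{1,2\}$, $\{2,3\}$ and the unidirectional edge $(1,3)$. Let $\CT=\{\pm[1,1,1]\}$ and
\begin{equation}\label{well}
\Vud=\textstyle\sum_{i=1}^3(x_i^2-1)^2,
\end{equation}
and let $\Vb=\Vud+(x_1-x_3)^2$. All assumptions of \cite{WSA} hold, and $\Omega_0=\{X\in\{0,\pm1\}^3:x_1=x_3\}$ has 9 points. By Proposition~\ref{p:mono}, all 27 critical points of $\Vud$ are constant Filippov solutions under the controller of \cite{WSA}. Moreover, $[1,1,-1]\notin\Omega_0$ is a strict local minimum of $\Vud$, so all solutions starting near it stay near it. Thus $\Omega_0$ is not globally attractive.

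The proof in \cite{WSA} evaluates the discontinuous feedback on the set $\nabla\Vud^{-1}(0)$, where its Filippov regularization is needed. The example does not concern the local results of that paper.
\end{exam}

The second obstruction applies to every controller.

\begin{prop}\label{p:nec}
If a compact set $\Omega\ne\emptyset$ is the globally attractive equilibrium set of a distributed controller, then
\begin{equation}\label{cond}
\CA_\Omega[\CS]=P_\CS\Omega\quad\text{for every self-contained }\CS.
\end{equation}
\end{prop}
\begin{proof}
The inclusion $\supset$ is immediate. Let $Y\in\CA_\Omega[\CS]$. Each $i\in\CS$ sees in $Y$ what it sees at some equilibrium, so $f_i(X)=0$ whenever $X_\CS=Y$. If $\CS=\CN$, this means $Y\in\Omega$. Otherwise, hold $X_\CS=Y$ fixed and take a maximal Krasovskii solution for the remaining agents. Together they form a maximal Krasovskii solution of \eqref{sys}. It approaches $\Omega$, so $Y\in P_\CS\Omega$.
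\end{proof}

\section{Main Result}\label{s:main}

We now show that, for finite sets, \eqref{cond} is the only restriction under the following assumption.

\begin{assu}\label{a:dim}
Either $d\ge3$, or $\CO_i=\CO_j$ whenever $i$ and $j$ belong to the same strong component.
\end{assu}

The second alternative holds for all strongly connected graphs and all acyclic graphs.

\subsection{Controller Design}

\subsubsection{Locally known destinations}
We call a specification $\CA$ \emph{anchored} if there are $\rho>0$, unit vectors $e_i\in\R^d$, and Lipschitz maps $a_i:\R^{d\times|\CO_i|}\to\R^d$ (constants if $\CO_i=\emptyset$) such that, for all $k$ and all $\theta\in\CA[\CS_{k-1}]$:
\begin{itemize}
\item[A1)] Placing each $i\in\CC_k$ at $a_i(\theta_{\CO_i})$ extends $\theta$ to an element of $\CA[\CS_k]$.
\item[A2)] If $i,j\in\CC_k$ and $i\in\CN_j$, then no pattern in $A_j$ places $i$ at $a_i(\theta_{\CO_i})+se_i$ with $0<s\le\rho$.
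\end{itemize}
For such a specification, define
\begin{subequations}\label{c1}
\begin{align}
h_i(X)&=\dist(X_{\Nb_i},A_i),\\
F_i(X)&=a_i(X_{\CO_i})+\min\{\rho,h_i(X)/2\}\,e_i,\\
f_i(X)&=\sat_{h_i(X)}\bigl(F_i(X)-x_i\bigr).
\end{align}
\end{subequations}
This controller is distributed and globally Lipschitz. An agent with $h_i=0$ stays put. An agent with $h_i>0$ heads for a point slightly off its anchor $a_i$. By A2, this offset violates the constraints of its observers in the same component and makes them move too. The factor $1/2$ prevents the offsets from sustaining one another.

\begin{lemma}\label{l:anchor}
For an anchored specification, the equilibrium set of \eqref{c1} is $\CA[\CN]$, and every solution converges to a point $X^\infty\in\CA[\CN]$. If $\CA$ is finite and each $a_i$ is constant near $X^\infty_{\CO_i}$, then $\|X(t)-X^\infty\|_\infty=O(e^{-t/3})$.
\end{lemma}
\begin{proof}
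See Appendix~\ref{ap:anchor}.
\end{proof}

\subsubsection{Destinations that must be signalled}
In general, the right destination of an agent depends on outside agents that only other members of its component can see. Let $d\ge3$, and let $\CA$ be finite and extendable. We use one coordinate for the task, one for an alarm, and one for a message.

Let $\Sigma\subset\R^d$ be the finite set of all columns of all patterns. After a rotation, its points have distinct first coordinates. Then $\Sigma$ lies on the graph of a smooth compactly supported map $\psi:\R\to\R^{d-1}$. The shear $(q,v)\mapsto(q,v-\psi(q))$ is a bi-Lipschitz diffeomorphism. Applying it to every agent preserves distributedness, local Lipschitz continuity, equilibria, and exponential rates. We may therefore assume that $\Sigma$ lies on the first axis, and we regard $\Sigma$ as a subset of $\R$ and $A_i$ as a subset of $\R^{|\Nb_i|}$. Write
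\[
x_i=(q_i,y_i,z_i,w_i)\in\R\times\R\times\R\times\R^{d-3}.
\]
Fix a Lipschitz map $\Pi:\R\to\R$ that equals $p$ near each $p\in\Sigma$, and put $\hat\theta_i=[\Pi(q_j)]_{j\in\CO_i}$.

Consider a component $\CC=\CC_k$. Let $\Theta$ be the finite set of restrictions of elements of $\CA[\CS_{k-1}]$ to $\bigcup_{i\in\CC}\CO_i$. For each $\theta\in\Theta$, extendability gives $q^*(\theta)\in\R^{\CC}$ such that $(q^*(\theta),\theta)$ satisfies the constraints $A_i$, $i\in\CC$.

Next we encode $\theta$. Let $W_{ij}=1/|\CI_i|$ for $j\in\CI_i$ and $W_{ij}=0$ for other $j\in\CC$. For Lipschitz functions $c_i:\R^{|\CO_i|}\to[0,1/4]$, put
\begin{equation}\label{code}
\mu^*(\theta)=(I-W/2)^{-1}\,[c_i(\theta_{\CO_i})]_{i\in\CC}.
\end{equation}
The matrix $(I-W/2)^{-1}=\sum_{l\ge0}(W/2)^l$ has positive entries because $\CC$ is strongly connected. If $\theta\ne\theta'$, then $\theta_{\CO_j}\ne\theta'_{\CO_j}$ for some $j$. Hence $\mu_i^*(\theta)-\mu_i^*(\theta')$ is a nonzero linear form in the finitely many values of the $c_j$ that occur in \eqref{code}. We choose these values outside finitely many hyperplanes, so that $\theta\mapsto\mu_i^*(\theta)$ is injective for every $i\in\CC$. For each $i$, choose Lipschitz functions $\chi_{i\theta}:\R\to[0,1]$, $\theta\in\Theta$, with disjoint supports and with $\chi_{i\theta}=1$ near $\mu^*_i(\theta)$.

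Let $\beta=(1-e^{-1/(3n)})/2$ and $\delta=\beta^n/2$. For $i\in\CC$ and $j\in\CI_i$, define
\begin{align*}
h_i&=\dist\bigl((q_{\CI_i},\hat\theta_i),A_i\bigr),\\
r_i&=\max\Bigl\{h_i,\ \tfrac12\max_{l\in\CI_i}|y_l|\Bigr\},\\
\mu_{ij}&=z_j/\max\{|y_j|,|z_j|,\delta r_i\},
\end{align*}
with $0/0=0$. The controller is
\begin{subequations}\label{c2}
\begin{align}
\dot y_i&=-y_i+r_i,\qquad \dot w_i=-w_i,\label{c2y}\\
\dot z_i&=-z_i+r_i\Bigl(c_i(\hat\theta_i)+\tfrac12\sum_{j\in\CI_i}W_{ij}\mu_{ij}\Bigr),\label{c2z}\\
\dot q_i&=\sum_{\theta\in\Theta}\sat_{r_i\chi_{i\theta}(\mu_{ii})}\bigl(q_i^*(\theta)-q_i\bigr).\label{c2q}
\end{align}
\end{subequations}
It is distributed, since the sum in \eqref{c2q} runs over a table fixed in advance. The height $y_i$ spreads the alarm, and the slope $z_i/y_i$ carries the message. The slope remains readable while $y_i$ and $z_i$ both tend to zero.

\begin{lemma}\label{l:signal}
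Let $d\ge3$, and let $\CA$ be finite and extendable. Then \eqref{c2} is locally Lipschitz, its equilibrium set is $\CA[\CN]$, and every solution converges to a point $X^\infty\in\CA[\CN]$ with $\|X(t)-X^\infty\|_\infty=O(e^{-t/2})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:signal}.
\end{proof}

\subsection{Solution to Problem 1}

The first theorem characterizes the attainable finite equilibrium sets.

\begin{theorem}\label{t:char}
Let Assumption~\ref{a:dim} hold, and let $\Omega\ne\emptyset$ be finite. The following are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ is the globally attractive equilibrium set of a distributed controller, possibly discontinuous.
\item[(b)] $\Omega$ satisfies \eqref{cond}.
\item[(c)] $\Omega=\CA[\CN]$ for a finite extendable specification $\CA$.
\item[(d)] For every $\lambda>0$, there is a locally Lipschitz distributed controller with equilibrium set $\Omega$ under which every solution converges to a point $X^\infty\in\Omega$, with $\|X(t)-X^\infty\|_\infty=O(e^{-\lambda t})$.
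\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{p:nec} gives (a)$\Rightarrow$(b). Under (b), we have $\CA_\Omega[\CS_k]=P_{\CS_k}\Omega$ for all $k$, so (c) holds with $\CA=\CA_\Omega$. Clearly (d) implies (a).

Assume (c). Multiplying a controller by a constant rescales time, so it suffices to obtain one positive rate. If $d\ge3$, apply Lemma~\ref{l:signal}. Otherwise, all $i\in\CC_k$ share one set $\CO_i=\CO$, and their constraints involve only $\CC_k\cup\CO$. For each of the finitely many values of $\theta_\CO$ with $\theta\in\CA[\CS_{k-1}]$, choose positions of $\CC_k$ that satisfy these constraints. Interpolate them by Lipschitz maps $a_i$ that are constant near each such value. Then A1 holds. Each $a_i(\theta_\CO)$ is a column of a pattern, so A2 holds for any $e_i$ if $\rho$ is smaller than every distance between distinct columns of patterns. Now apply Lemma~\ref{l:anchor}.
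\end{proof}

In particular, under Assumption~\ref{a:dim}, all undesired equilibria of a finite target can be removed exactly when $\CT$ satisfies \eqref{cond}. When it does not, the controllers above are still as good as any with a compact equilibrium set.

\begin{theorem}\label{t:min}
Let Assumption~\ref{a:dim} hold, and let $\CT$ be finite. If any controller solves Problem~1 with a compact equilibrium set $\Omega$, then a controller as in Theorem~\ref{t:char}(d) solves it with a finite equilibrium set $\Omega'\subset\Omega$. Consequently, the minimal compact equilibrium sets of solutions of Problem~1 are exactly the minimal finite sets that satisfy \eqref{incl} and \eqref{cond}.
\end{theorem}
\begin{proof}
We choose finite sets $A_i\subset P_{\Nb_i}\Omega$ one component at a time. Suppose that they have been chosen for $i\in\CS_{k-1}$. Then $\CA[\CS_{k-1}]$ is finite, and by Proposition~\ref{p:nec} it lies in $P_{\CS_{k-1}}\Omega$. Choose a finite set $\Omega_k$ with $\CT\subset\Omega_k\subset\Omega$ and $\CA[\CS_{k-1}]\subset P_{\CS_{k-1}}\Omega_k$. Put $A_i=P_{\Nb_i}\Omega_k$ for $i\in\CC_k$.

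Every element of $\CA[\CS_{k-1}]$ is the restriction of some $X\in\Omega_k$, and then $X_{\CS_k}\in\CA[\CS_k]$. So the resulting specification is extendable. Moreover,
\[
\CT\subset\CA[\CN]\subset\CA_\Omega[\CN]=\Omega.
\]
Theorem~\ref{t:char} applied to $\Omega'=\CA[\CN]$ proves the first assertion, and the second follows from it and (a)$\Leftrightarrow$(b).
\end{proof}

The next theorem shows that finite solutions always exist for finite targets. It also covers infinite targets, and it does not use Assumption~\ref{a:dim}.

\begin{assu}\label{a:thin}
There are $X^*\in\CT$, unit vectors $e_i$, and $\rho>0$ such that $x_i^*+se_i\notin P_{\{i\}}\CT$ for all $i\in\CN$ and $0<s\le\rho$.
\end{assu}

This holds for every finite target. More generally, it holds if each $P_{\{i\}}\CT$ lies in the zero set of a nonzero real analytic function on $\R^d$. To see this, take a line through $x_i^*$ on which the function does not vanish identically. Its zeros on that line are isolated.

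\begin{theorem}\label{t:thin}
Let $G$ and $d$ be arbitrary, and let Assumption~\ref{a:thin} hold. Define
\[
A_i=P_{\Nb_i}\CT\cup\{X_{\Nb_i}:X_{\CI_i}=X^*_{\CI_i},\ x_j\in P_{\{j\}}\CT\ \ \forall j\in\CO_i\}.
\]
Then \eqref{c1} with $a_i\equiv x_i^*$ solves Problem~1 with $\Omega=\CA[\CN]$, and every solution converges to a point of $\Omega$. If $\CT$ is finite, then $\Omega$ is finite and the convergence is exponential. If $G$ is strongly connected, then $\Omega=\CT_G$.
\end{theorem}
\begin{proof}
Every pattern that involves agent $j$ places it in $P_{\{j\}}\CT$. This gives A2. It also gives A1, by the second set in the definition of $A_i$. Hence Lemma~\ref{l:anchor} applies, and clearly $\CT\subset\Omega$.

If $X\in\Omega$, then $X_{\CI_i}\in P_{\CI_i}\CT$ for all $i$. The neighbors of $i$ in $G_{\rm ud}$ belong to $\CI_i$. Thus $\nabla_i\Vud$ is a continuous function of $X_{\CI_i}$ that vanishes on $P_{\CI_i}\CT$, which proves \eqref{incl}. If $G$ is strongly connected, then every $\CO_i$ is empty and $\CA=\CA_\CT$.
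\end{proof}

\begin{rem}
On strongly connected graphs, Theorem~\ref{t:thin} attains the lower bound $\CT_G$, which lies in $\Omega_0$ under the assumptions of \cite{WSA}. Also, suppose that $\Vud$ is a sum of continuous functions on cliques of $G_{\rm ud}$, each vanishing on $\CT$, as in \cite{SAS}. Every clique lies in some $\CI_i$, so $\Vud=0$ on the set $\Omega$ of Theorem~\ref{t:thin}, for any $G$. Hence $\Vud^{-1}(0)$ becomes globally attractive, whereas Theorem~3 of \cite{WSA} concerns its local attractiveness.
\end{rem}

\begin{rem}
These gains have a price. The controllers \eqref{c1} and \eqref{c2} are designed from $G$ and $\CT$, and they use positions in a common frame. They move agents toward preselected destinations rather than toward the nearest target. The table $\Theta$ and the gain $1/\delta$ can grow at least exponentially with $n$, and the constants in $O(\cdot)$ depend on the initial state. Finally, the equilibria need not be Lyapunov stable. This last defect is unavoidable for a locally Lipschitz controller if $1<|\Omega|<\infty$. If all points of a globally attractive $\Omega$ were stable, their basins would partition $\R^{d\times n}$ into several open sets.
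\end{rem}

\subsection{Examples}

In Example~\ref{e:counter}, agent 1 sees everybody, so $\CT_G=\CT$. Theorem~\ref{t:thin} therefore replaces the 27 equilibria by the 2 target points.

\begin{exam}
Let $d=1$ and $\CE=\{(1,2),(1,3)\}$. Keep $\CT$ and $\Vud$ from Example~\ref{e:counter}, and let $\Vb=\Vud+(x_1-x_2)^2+2(x_1-x_3)^2$. The assumptions of \cite{WSA} hold again, and $\Omega_0=\CT\cup\{0\}$. This set violates \eqref{cond} for $\CS=\{2,3\}$, so no distributed controller has it as a globally attractive equilibrium set. By Theorem~\ref{t:min}, the minimal solutions are the nine sets $\CT\cup\{[a,1,-1],[b,-1,1]\}$ with $a,b\in\{0,\pm1\}$. In particular, a least solution need not exist.
\end{exam}

\begin{exam}
Let $d=3$, $\CE=\{(1,2),(2,1),(2,3)\}$, and $\CT=\{[p,0,p]:p\in\Sigma\}$ for a finite nonempty $\Sigma\subset\R^3$. Agent 1 must join agent 3, but it sees only agent 2, whose final position reveals nothing about $p$. Nevertheless \eqref{cond} holds, so \eqref{c2} achieves the task from every initial state.
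\end{exam}

\begin{exam}
Assumption~\ref{a:thin} cannot be dropped. Let $d=1$, and let $G$ be the bidirectional path on $1,\dots,5$ together with the edges $(3,1)$ and $(3,5)$. Let
\[
\CT=\{X\in[-1,1]^5: x_1=x_2=0\ \text{ or }\ x_4=x_5=0\}.
\]
Then $\CT_G=\CT$. A distributed controller that vanishes on $\CT$ has $f_1=0$ and $f_5=0$ on the square $[-1,1]^2$. So a solution converging to a point of $\CT$ has $x_1x_5=0$ at all large times. For a locally Lipschitz controller, the preimage of $\{x_1x_5=0\}$ under the flow at each integer time is nowhere dense. By Baire's theorem, not all solutions converge to points of $\CT_G$.
\end{exam}

\section{Application to Coordination With Relative Measurements}\label{s:rel}

\subsection{Problem Formulation}
Formation and matching targets are invariant under common translations, and agents often measure only $x_j-x_i$. Such targets violate Assumption~\ref{a:thin}, just as translation-invariant objective functions violate the radial unboundedness assumed in \cite{WSA}. We suppose here that the agents share an orientation but no origin.

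\begin{assu}\label{a:rel}
The graph $G$ is strongly connected, $d\ge2$, and $\CT$ is invariant under common translations. In addition, one of the following holds:
(i) in each configuration of $\CT$, all agents have the same last coordinate;
(ii) $\CT$ is finite modulo translations.
\end{assu}

Case (i) includes every translation-invariant planar task for vehicles in $\R^3$ that must finish at a common altitude, such as distance-based formation or matching on a fixed graph. Case (ii) includes formations with free assignment of agents to slots.

\subsection{Distributed Controller}
An agent cannot sense its own height, so we carry the alarm in a common vertical velocity. Write $x_i=(q_i,y_i)\in\R^{d-1}\times\R$ and $Q=[q_1,\dots,q_n]$. Let $(Ly)_i=\sum_{j\in\CN_i}(y_i-y_j)$. By strong connectivity, $\ker L$ is spanned by $\mathbf 1$, and there is a positive vector $\pi$ with $\pi^\top L=0$ and $\pi^\top\mathbf1=1$. Moreover, $-L$ is Hurwitz on $\{v:\pi^\top v=0\}$.

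\begin{lemma}\label{l:b}
Under Assumption~\ref{a:rel}, and after a rotation in case (ii), there are Lipschitz functions $b_i$ of $[q_j-q_i]_{j\in\CN_i}$ such that
\[
H(Q):=\pi^\top b(Q)\ge0,\qquad \CT_G=\{X:Ly=b(Q)\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:b}.
\end{proof}

Fix $X^*\in\CT$ and put $\xi_i=q_i-q_i^*$. For $l=1,\dots,d-1$, let $g_{il}=\max_{j\in\Nb_i}(\xi_{jl}-\xi_{il})\ge0$. Consider
\begin{equation}\label{c3}
\dot y_i=v_i:=b_i(Q)-(Ly)_i,\qquad \dot q_{il}=\min\{|v_i|,g_{il}\}.
\end{equation}

\begin{theorem}\label{t:rel}
Under Assumption~\ref{a:rel}, the controller \eqref{c3} is globally Lipschitz and uses only the relative positions of neighbors. Its equilibrium set is $\CT_G$, the least possible for a continuous distributed controller that vanishes on $\CT$. Every solution has finite length and converges to a point of $\CT_G$.
\end{theorem}
\begin{proof}
The right-hand side vanishes exactly when $v=0$, that is, on $\CT_G$. Each $\xi_{il}$ is nondecreasing. Also $\max_i\xi_{il}$ is constant, because $g_{il}=0$ at a maximizer. Hence $\dot Q$ is integrable on $[0,\infty)$, and so is $\dot b$.

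We have $\dot v=-Lv+\dot b$ and $\pi^\top v=H$. Thus $\tilde v=v-H\mathbf1$ satisfies
\[
\dot{\tilde v}=-L\tilde v+(I-\mathbf1\pi^\top)\dot b,\qquad\pi^\top\tilde v=0.
\]
This is an exponentially stable system with an integrable input, so $\tilde v$ is integrable. Since $H\ge0$, we have $\min\{H,g_{il}\}\le\dot q_{il}+|\tilde v_i|$. Therefore each $\min\{H,g_{il}\}$ is integrable.

Following a simple path from $i$ to a maximizer gives $\max_j\xi_{jl}-\xi_{il}\le\sum_j g_{jl}$. The function $H$ is Lipschitz and translation invariant, and $H(Q^*)=\pi^\top Ly^*=0$. Hence $H\le K\sum_{i,l}g_{il}$ for some constant $K\ge1$. It follows that
\[
H\le K\textstyle\sum_{i,l}\min\{H,g_{il}\},
\]
since this is trivial when some $g_{il}\ge H$. So $H$ and $v=\tilde v+H\mathbf1$ are integrable. The solution thus has finite length, and its limit is an equilibrium.
\end{proof}

\section{Conclusions}\label{s:conc}
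Nondegenerate undesired equilibria of a gradient flow cannot be removed while the objective function is kept monotone. Without that requirement, and under Assumption~\ref{a:dim}, static Lipschitz feedback realizes every finite equilibrium set that the information structure permits, with exponential convergence. On strongly connected graphs, it also attains the neighborhood hull for thin targets and for two classes of translation-invariant targets. We do not know whether \eqref{cond} is sufficient for finite sets on all directed graphs when $d\le2$. A characterization of the attainable infinite sets also remains open.

\appendices
\section{Proof of Lemma~\ref{l:anchor}}\label{ap:anchor}

\emph{Equilibria.} On $\CA[\CN]$, all $h_i$ vanish, so $f=0$. Conversely, let $f(X)=0$, and suppose inductively that $X_{\CS_{k-1}}\in\CA[\CS_{k-1}]$. Let $U=\{i\in\CC_k:h_i(X)>0\}$. Each $i\in U$ satisfies $x_i=F_i(X)=a_i+se_i$ for some $s\in(0,\rho]$. By A2, every agent of $\CC_k$ that observes $i$ also belongs to $U$. Strong connectivity gives $U=\emptyset$ or $U=\CC_k$.

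In the latter case, $D=\max_{i\in\CC_k}\|x_i-a_i\|$ is positive. By A1, $h_i\le D$ for all $i\in\CC_k$. But $\|x_i-a_i\|\le h_i/2$, so $D\le D/2$, a contradiction. Hence $X_{\CS_k}\in\CA[\CS_k]$.

\emph{Convergence.} Suppose inductively that $X_{\CS_{k-1}}(t)$ converges. For $i\in\CC_k$, the function $F_i(X(t))$ is then bounded, and
\[
\dot x_i=\alpha_i(t)\bigl(F_i(X(t))-x_i\bigr),\qquad 0\le\alpha_i\le1.
\]
By variation of constants, $x_i(t)$ is a convex combination of $x_i(t_0)$ and a point in the closed convex hull of $\{F_i(X(s)):s\ge t_0\}$. The weight of $x_i(t_0)$ is $\exp(-\int_{t_0}^t\alpha_i)$. In particular, $x_i$ is bounded.

For a bounded function $u$, let $\osc u$ be the limit of the diameter of $u([t_0,\infty))$ as $t_0\to\infty$. If $\int_0^\infty\alpha_i<\infty$, then $\dot x_i$ is integrable and $\osc x_i=0$. Otherwise the weight above tends to zero, so $\osc x_i\le\osc F_i$. Since $h_i$ is 1-Lipschitz and $X_{\CO_i}$ converges,
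\[
\osc F_i\le\tfrac12\max_{j\in\CC_k}\osc x_j.
\]
Thus all these oscillations vanish, and $X_{\CS_k}$ converges. The limit $X^\infty$ of $X(t)$ is an equilibrium because $f$ is continuous.

\emph{Rate.} Under the additional assumptions, for all large $t$ each $a_i$ is constant and $h_i=\max_{j\in\Nb_i}\|x_j-x_j^\infty\|$.

If $a_i\ne x_i^\infty$, then $F_i-x_i\to a_i-x_i^\infty\ne0$. So eventually $\dot x_i=h_iu_i(t)$ with unit vectors $u_i(t)\to u_i^\infty$ and $u_i(t)^\top u_i^\infty\ge1/2$. Put $\ell_i=\int_t^\infty h_i$. Then
\[
\ell_i/2\le(x_i^\infty-x_i)^\top u_i^\infty\le\|x_i-x_i^\infty\|\le\ell_i.
\]
Hence $\ell_i$ is finite and $\dot\ell_i=-h_i\le-\ell_i/2$.

If $a_i=x_i^\infty$, put $\ell_i=\|x_i-x_i^\infty\|$. Then $\|F_i-x_i\|\le3h_i/2$, so $\alpha_i\ge2/3$. Also $\dot\ell_i\le\alpha_i(h_i/2-\ell_i)$ almost everywhere.

Let $\ell=\max_i\ell_i$, so that $h_i\le\ell$ for all $i$. Evaluating at a maximizing index gives $\dot\ell\le-\ell/3$ for almost all large $t$. \hfill$\square$

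\section{Proof of Lemma~\ref{l:signal}}\label{ap:signal}

Let $\chi$ be Lipschitz on $[-1,1]$, and let $D=\max\{|y|,|z|,\delta r\}$ for $r\ge0$. Away from the origin, the function $r\chi(z/D)$ is locally Lipschitz with bounded partial derivatives, because $r/D\le1/\delta$ and $|z|/D\le1$. It is continuous at the origin, hence Lipschitz. The quantities $\mu_{ij}$ enter \eqref{c2} only through such products. So \eqref{c2} is locally Lipschitz. It has linear growth, so solutions exist for all $t\ge0$.

On $\CA[\CN]$, we have $y_i=z_i=r_i=0$ and $w_i=0$, so these points are equilibria. It remains to prove convergence to a point of $\CA[\CN]$ at the stated rate, which also excludes all other equilibria. Clearly $w_i=O(e^{-t})$.

Suppose inductively that $X_{\CS_{k-1}}(t)$ converges to an element of $\CA[\CS_{k-1}]$, and let $\theta\in\Theta$ be the restriction of this limit. All indices below range over $\CC=\CC_k$, and $q=[q_i]_{i\in\CC}$. After a finite time, $\hat\theta_i=\theta_{\CO_i}$ exactly. We shift time so that this holds for $t\ge0$. Then each $c_i$ is constant, and $h_i$ is a fixed 1-Lipschitz function of $q$ with $h_i(q^*(\theta))=0$. Since the $\chi_{i\theta'}$ have disjoint supports, $|\dot q_i|\le r_i$. We must show that $q\to q^\infty$ with all $h_i(q^\infty)=0$, and that $q-q^\infty$, $y$, and $z$ are $O(e^{-t/2})$.

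\emph{Step 1: the alarm either dies quickly or reaches everybody.} Let $R_i(t)=\int_0^te^sr_i(s)\,ds$. The bracket in \eqref{c2z} has absolute value at most $3/4$. Therefore
\begin{equation}\label{voc}
e^ty_i=y_i(0)+R_i(t),\qquad e^t|z_i|\le|z_i(0)|+\tfrac34R_i(t).
\end{equation}
Suppose that all $R_i$ are bounded. Then $y$, $z$, and $\int_t^\infty r_i$ are $O(e^{-t})$, so $q$ converges at this rate. Since $h_i\le r_i$ is integrable, $h_i(q^\infty)=0$, and we are done.

Otherwise, $R_i\to\infty$ for some $i$, and $e^ty_i\to\infty$. If $j$ observes $i$, then $r_j\ge|y_i|/2$, so $R_j\to\infty$ too. By strong connectivity, this holds for all agents in $\CC$. By \eqref{voc}, after another time shift,
\begin{equation}\label{cone}
y_i>0,\qquad |z_i|\le y_i\qquad\text{for all } i \text{ and } t\ge0.
\end{equation}

\emph{Step 2: the heights are comparable.} Let $M=\max_i\max\{y_i,h_i\}$. We claim that
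\begin{equation}\label{harnack}
y_j(t)\ge\delta M(t)\qquad\text{for all } j\text{ and } t\ge1/3.
\end{equation}
Both $y_i$ and $r_i$ lie in $[0,M]$, so $|\dot y_i|\le M$ and $|\dot q_i|\le M$. Hence $|\dot h_i|\le M$ and $|\dot M|\le M$ almost everywhere. Thus $M(s)\le e^{t-s}M(t)$ for $s\le t$. On $J=[t-1/3,t]$, each $y_i$ and each $h_i$ therefore varies by at most $(e^{1/3}-1)M(t)\le M(t)/2$. One of these functions equals $M(t)$ at time $t$. So some agent $i_0$ has $r_{i_0}\ge M(t)/4$ throughout $J$.

Let $\tau=1/(3n)$. If $r_i\ge b$ on $[s,t]\subset J$, then \eqref{c2y} and $y_i(s)>0$ give $y_i\ge2\beta b$ on $[s+\tau,t]$. Every observer $j$ of $i$ then has $r_j\ge\beta b$ on $[s+\tau,t]$. Each agent is reached from $i_0$ in at most $n-1$ such steps. Thus $r_j\ge\beta^{n-1}M(t)/4$ on $[t-\tau,t]$ for all $j$. One more integration gives $y_j(t)\ge\beta^nM(t)/2$, which is \eqref{harnack}.

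\emph{Step 3: the message is decoded.} By \eqref{cone}, \eqref{harnack}, and $r_i\le M$, we have $\mu_{ij}=z_j/y_j=:\mu_j$ for $t\ge1/3$. From \eqref{c2y} and \eqref{c2z},
\[
\dot\mu_i=\frac{r_i}{y_i}\Bigl(c_i+\tfrac12\sum_jW_{ij}\mu_j-\mu_i\Bigr),\qquad \frac{r_i}{y_i}\ge\frac12.
\]
The bracket vanishes at $\mu^*(\theta)$, and $W$ is row-stochastic. So $E=\max_i|\mu_i-\mu_i^*(\theta)|$ satisfies $\dot E\le-E/4$ almost everywhere. After a finite time, $\chi_{i\theta}(\mu_i)=1$ for all $i$, and \eqref{c2q} becomes
\begin{equation}\label{lock}
\dot q_i=\sat_{r_i}\bigl(q_i^*(\theta)-q_i\bigr).
\end{equation}

\emph{Step 4: the limit and the rate.} By \eqref{lock}, $q_i$ moves monotonically toward $q_i^*(\theta)$ and never passes it. Hence $q\to q^\infty$. Suppose that some $h_j(q^\infty)>0$. Then $r_i\ge y_i/2\ge\delta M/2$ is eventually bounded away from zero for every $i$, and \eqref{lock} forces $q^\infty=q^*(\theta)$. This contradicts $h_j(q^*(\theta))=0$. Thus all $h_i(q^\infty)$ vanish, and in particular $q_i^\infty\in\Sigma$.

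For large $t$, we now have
\[
r_i\ge h_i\ge\dist(q_i,\Sigma)=|q_i-q_i^\infty|.
\]
Moreover, $q_i^\infty$ lies between $q_i$ and $q_i^*(\theta)$. So $q_i$ approaches $q_i^\infty$ at speed at least $|q_i-q_i^\infty|$. This gives $q-q^\infty=O(e^{-t})$ and $h_i=O(e^{-t})$. Finally, $\bar y=\max_iy_i$ satisfies $\dot{\bar y}\le-\bar y/2+\max_ih_i$ almost everywhere. Hence $\bar y=O(e^{-t/2})$, and \eqref{cone} gives the same bound for $z$. This completes the induction. \hfill$\square$

\section{Proof of Lemma~\ref{l:b}}\label{ap:b}

Let $\CT'$ be the set of horizontal parts $Q$ of elements of $\CT$. Put $h_i(Q)=\dist(Q_{\Nb_i},P_{\Nb_i}\CT')$ and $\mathcal Z=\{Q:h(Q)=0\}$. Each $h_i$ is Lipschitz and translation invariant.

In case (i), $\CT_G=\{X:Q\in\mathcal Z,\ Ly=0\}$. Take $b=h$. If $Ly=h(Q)$, then $\pi^\top h=0$, so $h=0$ and $Ly=0$. This proves the claim.

In case (ii), the differences $x_j-x_i$ with $X\in\CT$ and $i,j\in\CN$ form a finite symmetric set $\mathcal D$. Since $d\ge2$, we can choose the vertical axis so that it contains no nonzero sum of at most $2n$ elements of $\mathcal D$. Then each pattern in $P_{\Nb_i}\CT'$ lifts to a pattern in $P_{\Nb_i}\CT$ that is unique up to vertical translation. Modulo translations there are finitely many such patterns. Let $b_i^0$ be a bounded Lipschitz function of $[q_j-q_i]_{j\in\CN_i}$ that, near each of them, is constant and equals the value of $(Ly)_i$ on the lift.

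If $Q\in\mathcal Z$, these lifts assign a vector in $\mathcal D$ to each edge. Around any simple cycle of the underlying undirected multigraph, the signed sum of these vectors is vertical, and hence zero. So $Q$ lifts to a point of $\CT_G$. As $\ker L$ is spanned by $\mathbf 1$,
\[
\CT_G=\{X:Q\in\mathcal Z,\ Ly=b^0(Q)\}.
\]
In particular, $\pi^\top b^0=0$ on $\mathcal Z$, and hence on a neighborhood of $\mathcal Z$.

Modulo translations, the sublevel sets of $\pi^\top h$ are compact, because $G$ is connected. So there is $\epsilon>0$ such that $\pi^\top h<\epsilon$ implies $\pi^\top b^0=0$. Take $b=b^0+Kh$ with $K>\sup|\pi^\top b^0|/\epsilon$. Then $H\ge0$, with equality exactly on $\mathcal Z$. Since $Ly=b(Q)$ implies $H(Q)=0$, the claim follows. \hfill$\square$

\end{document}
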